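\documentclass[10pt,a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Oc}{\mathcal O}
\newcommand{\bfm}{\mathbf m}
\newcommand{\bfp}{\mathbf p}
\newcommand{\bfe}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{\mathrm T}
\newcommand{\Fro}{\mathrm F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1:}}

\begin{document}
\begin{flushright}
Claude. Autonomous unpublished manuscript
\end{flushright}

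\begin{center}
\textbf{\large Instability of the fast matrix-free Hermite method\\ for coupled harmonic oscillators}
\end{center}
\vskip 0.5cm
\noindent\textbf{Abstract.}
We study the Hermite discretization of the Schr\"odinger equation on a hyperbolic cross with parameter $K$ in which the Galerkin matrix is replaced by the potential evaluated at truncated coordinate matrices. This fast algorithm is known to be accurate on vectors with decaying entries. We show that the resulting semi-discretization need not converge as $K\to\infty$. The potential is that of the harmonic oscillator plus $\eps Q$, where the real quadratic form $Q$ couples two coordinates whose squares have nonzero coefficients of the same sign. This covers every non-diagonal definite form and, in three or more dimensions, almost every form. For each $\eps>0$, the method is unstable and diverges for generic Schwartz initial values. If $\eps$ is small and $\eps\sqrt K$ is large, the logarithm of the norm of the discrete propagator is of exact order $\eps\sqrt K\,t$, with an explicit algebraic constant in the lower bound. For small $\eps$ and almost every Gaussian initial value, the method converges for short times and diverges at all sufficiently late times. The analysis treats the edge of the index set as a numerical boundary and derives unstable eigenvalues from a branch point of the boundary dispersion relation.

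\section*{Introduction}
This paper concerns the equation
\begin{align}\label{eq:schr}
 i\frac{\partial}{\partial t}\psi=H\psi,\qquad H=\frac12\left(-\Delta+|x|^2\right)+W(x),\qquad x\in\R^N,\quad N\ge2,
\end{align}
discretized by tensor products of Hermite functions whose degrees $k_1,\dots,k_N$ satisfy $\prod_l(1+k_l)\le K+1$. For this hyperbolic cross approximation, see \cite{L08}, Chapter III.1. Building on an idea from \cite{FGL09}, Brumm \cite{B15} avoids assembling the Galerkin matrix of a polynomial $W$ by inserting the Galerkin matrices $X_1,\dots,X_N$ of the coordinates into $W$, in a fixed order. The action of $W(X)$ on a vector then has linear cost. His error analysis gives bounds of order $K^{-\beta}$ for a single product with a vector whose entries decay with order $\beta$. The method is developed further in \cite{B16}, and a Legendre version for bounded domains is given in \cite{BK16}. Intermediate indices are discarded in a similar way in computations with pruned bases in molecular dynamics, see \cite{LHT16}.

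Truncated coordinate matrices do not commute, cf.\ \cite{DST05}, so that $W(X)$ is in general not symmetric. The asymmetry is confined to the edge of the index set, where a smooth solution is very small. We ask whether it is harmless: \emph{does the solution of the semi-discrete equation converge to that of \eqref{eq:schr} as $K\to\infty$?} We are not aware of an earlier instability or divergence result for this method.

The answer is negative already for two oscillators joined by an arbitrarily weak spring, $W=\eps(x_1-x_2)^2$. If $\eps$ is small and $\eps\sqrt K$ is large, the matrix $\Hc_K$ that replaces $H$ satisfies
\begin{align}\label{eq:spring}
 \exp\left(0.578\,\eps\sqrt K\,t\right)\le\left\|e^{-it\Hc_K}\right\|\le\exp\left(\eps\sqrt{K+1}\,t\right),\qquad t\ge0.
\end{align}
More generally, let $W=\eps Q$ with a real quadratic form $Q=\sum q_{kl}x_kx_l$ such that $q_{kk}q_{ll}>0$ and $q_{kl}\ne0$ for some $k\ne l$. Theorem \ref{thm:weak} gives the analogue of \eqref{eq:spring} in every dimension, again for small $\eps$ and large $\eps\sqrt K$. It does so by finding at least a constant times $\sqrt{\eps K}$ eigenvalues with imaginary part of order $\eps\sqrt K$. Theorem \ref{thm:any} needs no smallness of $\eps$. It gives growth by at least $\exp(\kappa K^{1/4})$ with some $\kappa>0$, and divergence for generic Schwartz initial values. By Theorem \ref{thm:data}, for small $\eps$ even Gaussian wavepackets are affected: for almost every one of them, the method converges up to some time and diverges from some later time on.

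The proofs view the truncation as a boundary condition for a difference scheme in index space, to which we apply a normal mode analysis in the manner of \cite{GKS72}. That the highest modes can destabilize a spectral method is known from the Fourier method, where the growth found in \cite{GHT94} is algebraic. In our case, unstable modes travel along a straight edge of the index set. This does not by itself give eigenvalues, since the matrix is not normal and the actual edge is a staircase of varying slope. We therefore look for a branch point of the dispersion relation, as in the theory of Toeplitz matrices \cite{SS60} and of absolute instabilities \cite{SS00}. We pass from the branch point to eigenvalues by a compactness argument for logarithms of determinants, of the kind used in \cite{So04}. This argument needs no information on the scattering of waves at the steps of the staircase.

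The scope of the results is as follows. They concern the semi-discrete equation with a fixed, unscaled Hermite basis and quadratic $W$. They do not conflict with the estimates for single products in \cite{B15}, and they do not cover the potentials tested there. For large $\eps$, a gap remains between the exponents $K^{1/4}$ and $K^{1/2}$. The thresholds for $\eps$ and $K$ come from compactness and are not explicit.

Section \ref{sec:semi} sets up the method and identifies its skew-symmetric part. Section \ref{sec:half} solves the problem with a straight edge. The stability analysis is carried out in Section \ref{sec:stab}. Section \ref{sec:data} treats individual initial values, a remedy, and the example \eqref{eq:spring}.

\section{Semi-discretization in space}\label{sec:semi}
\subsection{Hermite basis and coordinate matrices}
It is convenient to start counting at one. For $\bfm\in\{1,2,\dots\}^N$, let $\varphi_\bfm$ be the product of the $L^2$-normalized Hermite functions of degrees $m_l-1$ in $x_l$, and put $|\bfm|=m_1+\dots+m_N$. The index set is
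\begin{align*}
 \Kc=\left\{\bfm\;\middle|\;m_1\cdots m_N\le\mu^2\right\},\qquad \mu=\sqrt{K+1}.
\end{align*}
We write $\bfe_l$ for the unit vectors of $\Z^N$ and $u_\bfm$ for those of $\C^{\Kc}$. Distances between indices are measured in the $\ell^1$-norm. The Euclidean and spectral norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_\Fro$, and the open upper half-plane by $\C_+$.

The harmonic oscillator is represented by $\Dc=\diag(|\bfm|-N/2)$. The coordinate matrix $X_l$ is real and symmetric. It has the entry $\sqrt{m_l/2}$ between $\bfm$ and $\bfm+\bfe_l$ whenever both lie in $\Kc$, and no other nonzero entries. The fast algorithm replaces a monomial $x_1^{r_1}\cdots x_N^{r_N}$ by $X_1^{r_1}\cdots X_N^{r_N}$. In \cite{B15}, the potential is first interpolated on a cube that grows with $K$ if the basis is unscaled. This step reproduces a quadratic $W$ exactly, so the cube plays no role here.

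\subsection{Quadratic potentials}
Let $(q_{kl})$ be a real symmetric matrix, $Q(x)=\sum_{k,l}q_{kl}x_kx_l$, and $W=\eps Q$ with $\eps>0$. The method reads
\begin{align}\label{eq:ode}
 i\dot y_K=\Hc_Ky_K,\qquad \Hc_K=\Dc+\eps Q(X),\qquad Q(X)=\sum_lq_{ll}X_l^2+2\sum_{k<l}q_{kl}X_kX_l,
\end{align}
where $y_K(0)$ consists of the Hermite coefficients of $\psi(0)$ with indices in $\Kc$. We identify $y_K$ with the corresponding Hermite sum.

We call $k<l$ an \emph{unstable pair} if
\begin{align}\label{eq:pair}
 q_{kk}\,q_{ll}>0\qquad\text{and}\qquad q_{kl}\ne0.
\end{align}
Every definite form that is not diagonal has such a pair. For $N\ge3$, so does every form without vanishing coefficients, because two of any three nonzero numbers have the same sign.

Constants $C$ and $\kappa$ are positive, may change from line to line, and never depend on $K$. We shall use that $Q(X)$ only connects indices at distance $0$ or $2$, that its entries in row and column $\bfm$ are bounded by $C|\bfm|$, and that $\Dc\ge\diag(|\bfm|/2)$. In particular, $\Hc_K$ preserves the parity of $|\bfm|$.

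\subsection{The skew-symmetric part}
The relevant indices will have two components close to $\mu$. We therefore set $A_l=\sqrt{2/\mu}\,X_l$, with entries $\sqrt{m_l/\mu}$, and write
\begin{align}\label{eq:scale}
 \Hc_K=\left(2\mu-\frac N2\right)I+\frac{\eps\mu}2\,(S+E),\qquad S+E=\diag(\delta_\bfp)+Q(A),\qquad \delta_\bfp=\frac{2(|\bfp|-2\mu)}{\eps\mu}.
\end{align}
Here $S$ is real symmetric and $E=\sum_{k<l}q_{kl}[A_k,A_l]$ is real skew-symmetric. We put
\begin{align*}
 G=G(z)=(z-S)^{-1},\quad z\in\C_+,\qquad\qquad q=\sum_{k<l}|q_{kl}|.
\end{align*}

Fix a pair $k<l$. A \emph{slice} is obtained by fixing the other $N-2$ components of $\bfm$. Their product is denoted by $d$ and their sum by $s$. The slice with $d=1$ is the \emph{principal slice}. A \emph{notch} for this pair is an index $\bfm$ such that $\bfm+\bfe_k$ and $\bfm+\bfe_l$ belong to $\Kc$, but $\bfm+\bfe_k+\bfe_l$ does not. Notches are always understood to be labelled with their pair. To a notch we assign the matrix
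\begin{align*}
 E_\bfm=q_{kl}\,\frac{\sqrt{m_km_l}}\mu\left(u_{\bfm+\bfe_k}u_{\bfm+\bfe_l}^\tp-u_{\bfm+\bfe_l}u_{\bfm+\bfe_k}^\tp\right),
\end{align*}
and to a set $\Nc$ of notches the sum $E_\Nc=\sum_{\bfm\in\Nc}E_\bfm$. Note that $\sqrt{m_km_l}/\mu\le d^{-1/2}$. By definition, a notch satisfies
\begin{align}\label{eq:notch}
 m_l=\left\lfloor\frac{\mu^2}{dj}\right\rfloor,\qquad |\bfm|+1=\left\lfloor j+\frac{\mu^2}{dj}+s\right\rfloor,\qquad\text{where } j=m_k+1,
\end{align}
and likewise with $k$ and $l$ exchanged. Thus, each of $m_k$ and $m_l$ determines the other. As the smaller one is at most $\mu/\sqrt d$, a slice contains at most $2\mu/\sqrt d$ notches.

\begin{lemma}\label{lem:skew}
The matrix $E$ is the sum of $E_\bfm$ over all notches. We have $\|E_\Nc\|\le2q$ for every $\Nc$, and
\begin{align}\label{eq:upper}
 \left\|e^{-it\Hc_K}\right\|\le\exp(q\eps\mu t),\qquad t\ge0.
\end{align}
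\end{lemma}
\begin{proof}
The nonzero entries of $A_kA_l$ and $A_lA_k$ connect opposite corners of a unit square in a slice. The two products use the two paths around the square. Both paths have the weight $\sqrt{m_km_l}/\mu$, where $\bfm$ is the lowest corner. They cancel in the commutator unless an intermediate corner is missing from $\Kc$. Since $\Kc$ is downward closed, this can only be the highest corner, which gives the formula for $E$. The notches of one pair contribute at most two entries to each row and column, each of modulus at most $|q_{kl}|$. Hence $\|E_\Nc\|\le2q$. Finally, \eqref{eq:scale} gives $\frac d{dt}\|y_K\|^2\le\eps\mu\|E\|\,\|y_K\|^2$.
\end{proof}

\section{The problem with a straight edge}\label{sec:half}
Throughout this section, we fix $k<l$ and write $a=q_{kk}$, $b=q_{ll}$, $c=q_{kl}$.

\subsection{Normal modes}
Let $\mathbb L=\{(j_1,j_2)\in\Z^2\mid j_1+j_2\le0\}$. Let $\hat A_1$ and $\hat A_2$ be the operators on $\ell^2(\mathbb L)$ that add the values at the two neighbors in the first and second direction, respectively, with value zero outside $\mathbb L$. We split
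\begin{align*}
 a\hat A_1^2+b\hat A_2^2+2c\hat A_1\hat A_2=S_\infty+E_\infty
\end{align*}
into its symmetric and skew-symmetric parts. A Fourier transform along the edge reduces these operators to their action on functions $\zeta^{j_1}h_{-j_1-j_2}$ with $\zeta=e^{i\theta}$ and $h\in\ell^2(\{0,1,\dots\})$. On $h$, the operators $\hat A_1$ and $\hat A_2$ act as $\zeta T+\bar\zeta T^*$ and $T+T^*$, where $T$ is the right shift. We have $T^*T=I$ and $TT^*=I-\Pi$ with the projection $\Pi$ onto component $0$. Therefore, $S_\infty+E_\infty$ acts as $J-v\Pi$, where
\begin{align*}
 J=\alpha I+\beta T^2+\bar\beta T^{*2},\qquad v=a+b+2c\zeta,\qquad \alpha=v+\bar v,\qquad \beta=a\zeta^2+2c\zeta+b.
\end{align*}
In particular, $E_\infty$ acts as $-i(\im v)\Pi$. A direct calculation gives
\begin{align}\label{eq:key}
 |v|^2-|\beta|^2=4ab\sin^2\theta.
\end{align}
If the right-hand side is positive, the sequence $h_{2r}=(-\beta/v)^r$, $h_{2r+1}=0$ decays. It is an eigenvector of $J-v\Pi$ with eigenvalue
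\begin{align}\label{eq:disp}
 \lambda(\zeta)=\bar v-\frac{|\beta|^2}v=-\frac{ab\,(\zeta-\zeta^{-1})^2}{a+b+2c\zeta},
\end{align}
which is not real if $c\ne0$. This is the origin of condition \eqref{eq:pair}.

For $z\in\C_+$, let $g$ be the $(0,0)$-entry of $(z-J)^{-1}$. Then $\im g<0$, and elimination of component $0$ gives $1/g=z-\alpha-|\beta|^2g$. Taking imaginary parts shows $|\beta g|<1$. The $(0,0)$-entry of the operator induced by $E_\infty(z-S_\infty)^{-1}$ is
\begin{align}\label{eq:omega}
 \omega(z,\zeta)=\frac{-i(\im v)\,g}{1+(\re v)\,g},\qquad\text{so that}\qquad 1-\omega=\frac{1+vg}{1+(\re v)\,g}.
\end{align}
The denominator does not vanish because $\im g<0$. With $\langle\cdot\rangle$ denoting the mean value over $|\zeta|=1$, we define
\begin{align}\label{eq:f}
 f_{kl}(z)=\big\langle\log(1-\omega)+\omega\big\rangle=-\sum_{r\ge2}\frac{\langle\omega(z,\cdot)^r\rangle}r.
\end{align}
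Since $|\omega|\le2|c|/\dist(z,\operatorname{spec}S_\infty)$, the series converges for $\im z>4q$ and for large $|z|$. Moreover, $f_{kl}'(z)=\Oc(|z|^{-3})$ at infinity.

\subsection{The branch point}
For an unstable pair, we set
\begin{align*}
 \sigma=-\frac{ab}{a+b},\qquad \eta=\left|\frac{2c}{a+b}\right|>0,\qquad R_\eta(\zeta)=\frac{(\zeta-\zeta^{-1})^2}{1+\eta\zeta}.
\end{align*}
Then $\lambda(\zeta)=\sigma R_\eta(\pm\zeta)$. The function $R_\eta$ is continuous on the unit circle, also for $\eta=1$, where the pole cancels.

\begin{lemma}\label{lem:branch}
The polynomial $\eta\zeta^3+2\zeta^2+3\eta\zeta+2$ has exactly one root $\zeta_\eta$ in $\C_+$. The argument of
\begin{align}\label{eq:weta}
 w_\eta=R_\eta(\zeta_\eta)=\frac2\eta\left(\zeta_\eta-\zeta_\eta^{-3}\right)
\end{align}
lies in $(\pi/2,\pi)$ and decreases strictly with $\eta$. The function $\chi_\eta(w)=\langle(w-R_\eta)^{-1}\rangle$, defined for large $|w|$, continues holomorphically to $\C_+$ slit vertically from $w_\eta$ to the real axis. Near $w_\eta$, it equals a nonzero multiple of $(w-w_\eta)^{-1/2}$ plus a bounded function.
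\end{lemma}
\begin{proof}
\textit{Critical points:} We have
\begin{align*}
 \frac{R_\eta'(\zeta)}{R_\eta(\zeta)}=\frac{2(\zeta^2+1)}{\zeta(\zeta^2-1)}-\frac\eta{1+\eta\zeta}=\frac{\eta\zeta^3+2\zeta^2+3\eta\zeta+2}{\zeta(\zeta^2-1)(1+\eta\zeta)}.
\end{align*}
The cubic has the discriminant $-12(3\eta^2-2)^2-16<0$. Thus, it has one real root and two simple roots $\zeta_\eta$, $\bar\zeta_\eta$. The latter are the only non-real critical points of $R_\eta$, and the first expression above gives \eqref{eq:weta}.

\step{Position of the critical value} The cubic takes the value $-4$ at $-2/\eta$ and the value $2$ at $0$, so its real root lies in $(-2/\eta,0)$. The product of all roots is $-2/\eta$. Hence $\zeta_\eta=re^{i\phi}$ with $r>1$ and $0<\phi<\pi$, and
\begin{align*}
 \im\left(\zeta_\eta-\zeta_\eta^{-3}\right)=r\sin\phi+r^{-3}\sin3\phi\ge(r-r^{-3})\sin\phi>0.
\end{align*}
So $w_\eta\in\C_+$. Since $\zeta_\eta$ is a critical point,
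\begin{align}\label{eq:dlog}
 \frac d{d\eta}\log w_\eta=-\frac{\zeta_\eta}{1+\eta\zeta_\eta},
\end{align}
which has negative imaginary part. As $\eta\to\infty$, we have $\zeta_\eta\to i\sqrt3$ and thus $\arg w_\eta\to\pi/2$.

\step{Collision of two roots} For $w\in\C_+$, the equation $R_\eta(\zeta)=w$ has no real solution. The number of its solutions in each of the two half-planes is therefore constant. For $w\to i\infty$, there are two solutions $\zeta\sim\pm w^{-1/2}$ and one solution $\zeta\sim\eta w$. If $\eta\ne1$, there is a fourth one with $1+\eta\zeta\sim(\eta-\eta^{-1})^2/w$, which lies in the lower half-plane. Thus, exactly two solutions lie in $\C_+$. For large $w$, one of them, say $\zeta_+$, is inside the unit circle, and the other is outside.

Because $R_\eta(\bar\zeta_\eta)\notin\C_+$, the solutions in the lower half-plane are holomorphic functions of $w\in\C_+$. The two solutions in $\C_+$ are holomorphic on the slit half-plane. At $w=w_\eta$, both equal $\zeta_\eta$, and $R_\eta''(\zeta_\eta)\ne0$. Hence $\zeta_+-\zeta_\eta$ is a power series in $(w-w_\eta)^{1/2}$ with nonzero linear term. For large $w$, the residue theorem gives
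\begin{align*}
 \chi_\eta(w)=\frac1{2\pi i}\oint_{|\zeta|=1}\frac{d\zeta}{\zeta\,(w-R_\eta(\zeta))}=-\sum\frac{\zeta'(w)}{\zeta(w)},
\end{align*}
summed over the solutions inside the unit circle. The term with $\zeta_+$ has the stated singularity, and the other terms are holomorphic in $\C_+$.
\end{proof}

For an unstable pair, we define
\begin{align}\label{eq:Gamma}
 z_{kl}=\begin{cases}\sigma w_\eta,&\sigma>0,\\ \sigma\bar w_\eta,&\sigma<0,\end{cases}\qquad\qquad
 \Gamma(Q)=\frac12\max\,\im z_{kl}>0,
\end{align}
where the maximum is taken over all unstable pairs.

\begin{lemma}\label{lem:f}
If the pair $k<l$ is not unstable, $f_{kl}'$ continues holomorphically to $\C_+$. If it is unstable, $f'_{kl}$ continues to $\C_+$ slit vertically from $z_{kl}$ to the real axis, and
\begin{align*}
 f_{kl}'(z)=\nu\,(z-z_{kl})^{-1/2}+\Oc(1),\qquad z\to z_{kl},\quad \im z>\im z_{kl},
\end{align*}
with the principal square root. The coefficient $\nu$ is nonzero and depends only on the point $z_{kl}$.
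\end{lemma}
\begin{proof}
If $c=0$, then $\omega=0$. If $ab\le0$, then $|vg|\le|\beta g|<1$ by \eqref{eq:key}. In both cases, $1-\omega$ has no zeros for $z\in\C_+$, and we may differentiate \eqref{eq:f} under the mean value.

For an unstable pair, $|\beta|\le|v|$. Thus, $|\beta|^2/v$ is continuous on the unit circle if it is set to zero where $v=0$, and $|\beta|^2|g/v|<1$. From $1+|\beta|^2g^2=(z-\alpha)g$ and \eqref{eq:disp}, we obtain
\begin{align*}
 (1+vg)\left(1+\frac{|\beta|^2}vg\right)=g\,(z-\lambda(\zeta)).
\end{align*}
By \eqref{eq:omega}, $1-\omega$ is then the product of $z-\lambda(\zeta)$ and a function that is continuous in $(z,\zeta)$, holomorphic in $z\in\C_+$, and free of zeros. It follows that $f_{kl}'(z)-\sigma^{-1}\chi_\eta(z/\sigma)$ continues holomorphically to $\C_+$. Lemma \ref{lem:branch} and the symmetry $\chi_\eta(\bar w)=\overline{\chi_\eta(w)}$ give the singularity, with $\nu$ depending only on $\sigma$ and $\eta$. These two numbers can be recovered from $z_{kl}$: its real part has the sign of $-\sigma$, its argument then determines $\eta$, and its modulus determines $|\sigma|$.
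\end{proof}

\subsection{Relation to the hyperbolic cross}
An index in the principal slice with $m_k=j$ belongs to $\Kc$ if and only if
\begin{align}\label{eq:ell}
 m_k+m_l\le\ell(j),\qquad \ell(j)=\left\lfloor j+\frac{\mu^2}j\right\rfloor=\left\lfloor2\mu+\frac{(j-\mu)^2}j\right\rfloor.
\end{align}
A maximal interval on which $\ell$ is constant is called a \emph{terrace}. Along a terrace, the edge of the slice is straight. If $j-1$ and $j$ lie in the same terrace, there is a notch with $m_k+1=j$, and it has $|\bfm|+1=\ell(j)+N-2$.

\begin{lemma}\label{lem:local}
Consider a sequence of parameters with $\mu\to\infty$ and $\eps\mu\to\infty$, together with notches $\bfm$ in the principal slice and sets $\Nc$ of notches. Assume that $j=m_k+1$ satisfies $j/\mu\to1$, that the distance of $j$ from the ends of its terrace tends to infinity, and that the distance of $\bfm$ from the notches outside $\Nc$ tends to infinity. If $\delta_{\bfm+\bfe_k}\to\delta\in\R$, then
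\begin{align*}
 \tr\left(E_\bfm G\,(E_\Nc G)^{r-1}\right)\to\big\langle\omega(z-\delta,\cdot)^r\big\rangle,\qquad z\in\C_+,\quad r\ge1.
\end{align*}
\end{lemma}
\begin{proof}
Translate $\bfm+\bfe_k$ to the origin, extend all matrices by zero to $\ell^2(\Z^N)$, and embed $\mathbb L$ in the $(k,l)$-plane. On every bounded set, $\Kc$ eventually coincides with $\mathbb L$. Within the slice, this follows from \eqref{eq:ell}. The other slices contain no points of $\Kc$ nearby, since they require $m_km_l\le\mu^2/2$.

On bounded sets, the nonzero entries of $A_k$ and $A_l$ tend to one, and $\delta_\bfp\to\delta$ because $\eps\mu\to\infty$. For finitely supported $h\in\ell^2(\mathbb L)$, this gives $Sh\to(\delta+S_\infty)h$ and $E_\Nc h\to E_\infty h$. Since $\|G\|\le1/\im z$,
\begin{align*}
 G\,(z-\delta-S_\infty)h-h=G\,(S-\delta-S_\infty)h\to0.
\end{align*}
By density and uniform boundedness, $G$ and $E_\Nc$ converge strongly on $\ell^2(\mathbb L)$ to $G_\infty=(z-\delta-S_\infty)^{-1}$ and $E_\infty$, and so do their products. The operator $E_\infty$ is the sum of the translates along the edge of the limit of $E_\bfm$. By translation invariance, the limit of the trace is therefore the diagonal entry of $(E_\infty G_\infty)^r$ at the origin. After the Fourier transform, $E_\infty$ is a multiple of $\Pi$, so this entry is $\langle\omega(z-\delta,\cdot)^r\rangle$.
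\end{proof}

\section{Stability analysis}\label{sec:stab}
\subsection{Preliminaries}
We use the following compactness theorem, see \cite{H90}, Theorem 4.1.9.
\begin{itemize}
\item[(S)] Let a sequence of subharmonic functions on a connected open subset of a Euclidean space be uniformly bounded above on compact sets. Unless it tends to $-\infty$ uniformly on all compact sets, it has a subsequence that converges in $L^1_{\mathrm{loc}}$.
\end{itemize}

\begin{lemma}\label{lem:count}
Consider a sequence of symmetric matrices $S$ with resolvents $G$, skew-symmetric matrices $B$ with $\|B\|\le2q$, both real, and numbers $n\to\infty$. Assume the following.
\begin{itemize}
\item[(a)] $\|BG(z)\|_\Fro^2=\Oc(n)$, uniformly on compact subsets of $\C_+$.
\item[(b)] $n^{-1}\tr(BG(z))^r\to\tau_r(z)$ for $r\ge2$ and $\im z>4q$.
\item[(c)] For some $z_*\in\C_+$, the derivative of $U=-\sum_{r\ge2}\tau_r/r$ continues holomorphically to $\im z>\im z_*$, and $|U'(z_*+it)|\to\infty$ as $t\downarrow0$.
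\end{itemize}
For $0<\varrho<\im z_*$, let $\Omega=\{z\mid|\re(z-z_*)|<\varrho,\ \im(z-z_*)>-\varrho\}$. Then
\begin{align*}
 \liminf\,n^{-1}\,\#\{\text{eigenvalues of }S+B\text{ in }\Omega\}>0,
\end{align*}
where eigenvalues are counted with algebraic multiplicity.
\end{lemma}
\begin{proof}
The function
\begin{align*}
 F(z)=\det(I-BG)\,e^{\tr BG}=\frac{\det(z-S-B)}{\det(z-S)}\,e^{\tr BG}
\end{align*}
is holomorphic in $\C_+$, and its zeros are the eigenvalues of $S+B$ there. We apply $|(1-w)e^w|\le e^{|w|^2/2}$ to the eigenvalues of $BG$. Their squared moduli sum to at most $\|BG\|_\Fro^2$. By (a), the subharmonic functions $\Lambda=n^{-1}\log|F|$ are thus uniformly bounded above on compact sets.

For $\im z>4q$, we have $\|BG\|\le1/2$ and
\begin{align*}
 \log F=-\sum_{r\ge2}\frac{\tr(BG)^r}r,\qquad |\tr(BG)^r|\le2^{2-r}\|BG\|_\Fro^2.
\end{align*}
Hence $n^{-1}\log F\to U$ locally uniformly in this region.

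Suppose that the number of zeros in $\Omega$ is $o(n)$ along a subsequence. By (S), a further subsequence of the $\Lambda$ converges in $L^1_{\mathrm{loc}}(\C_+)$ to some $\Lambda_\infty$. The Laplacian of $\Lambda$ is $2\pi/n$ times the counting measure of the zeros, so $\Lambda_\infty$ is harmonic in $\Omega$. Then $2\partial_z\Lambda_\infty$ is holomorphic in $\Omega$ and equals $U'$ for large $\im z$. It follows that $U'(z_*+it)$ stays bounded as $t\downarrow0$, contrary to (c).
\end{proof}

\subsection{Weak perturbations of the harmonic oscillator}
\begin{theorem}\label{thm:weak}
Let $N\ge2$, let $Q$ have an unstable pair, and let $0<\gamma<\Gamma(Q)$ with $\Gamma(Q)$ from \eqref{eq:Gamma}. There are $\eps_0,\kappa_0,C_0>0$, depending only on $Q$ and $\gamma$, such that the following holds for $0<\eps\le\eps_0$ and $\eps\sqrt K\ge C_0$. The matrix $\Hc_K$ has at least $\kappa_0\sqrt{\eps K}$ eigenvalues $Z$, counted with algebraic multiplicity, with
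\begin{align*}
 |Z|\le3\sqrt{K+1},\qquad \im Z\ge\gamma\eps\sqrt K.
\end{align*}
In particular,
\begin{align*}
 \gamma\,\eps\sqrt K\,t\le\log\left\|e^{-it\Hc_K}\right\|\le q\,\eps\sqrt{K+1}\,t,\qquad t\ge0.
\end{align*}
\end{theorem}
\begin{proof}
The upper bound is \eqref{eq:upper}. Arguing by contradiction, it suffices to treat an arbitrary sequence of parameters with $\eps\to0$ and $\eps\mu\to\infty$. We verify the assumptions of Lemma \ref{lem:count} with $B=E$ and
\begin{align*}
 n=\mu\sqrt{\eps/2}.
\end{align*}
In this proof, constants do not depend on $\eps$, and $z$ stays in a compact subset of $\C_+$.

\step{Decay of the resolvent} We have $Su_\bfp=\delta_\bfp u_\bfp+r_\bfp$ with $\|r_\bfp\|\le C|\bfp|/\mu\le C(1+\eps|\delta_\bfp|)$. From $(z-\delta_\bfp)Gu_\bfp=u_\bfp+Gr_\bfp$ and $\|G\|\le C$, we get
\begin{align}\label{eq:res}
 \|Gu_\bfp\|\le C\left(\eps+\frac1{1+|\delta_\bfp|}\right).
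\end{align}
The same bound holds for $u_\bfp^\tp G$, since $G^\tp=G$. For a notch $\bfm$, let $\rho_\bfm$ be the expression in brackets at $\bfp=\bfm+\bfe_k$, which equals that at $\bfm+\bfe_l$. Each row of $E_\Nc$ involves a bounded number of notches. Therefore,
\begin{align}\label{eq:fro}
 \|E_\Nc G\|_\Fro^2\le C\sum_{\bfm\in\Nc}\frac{\rho_\bfm^2}d.
\end{align}
Let $\Nc$ now be the set of notches, for all pairs, that lie in the principal slice and satisfy $m_k,m_l<4\mu$.

\step{Notches outside $\Nc$} We fix a pair and bound the contribution of these notches to the sum in \eqref{eq:fro}. Recall that a slice has at most $2\mu d^{-1/2}$ notches, and note that the sum of $d^{-p}$ over all slices is bounded for every $p>1$. There are three cases.

First, if $\max(m_k,m_l)\ge4\mu$, then $\rho_\bfm\le C\eps$. These notches contribute at most $C\eps^2\mu$.

Second, if $s>\mu/12$, one of the components fixed in the slice exceeds $\mu/(12N)$. The sum of $d^{-3/2}$ over such slices is $\Oc(\mu^{-1/2})$, so they contribute at most $C\mu^{1/2}$.

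Third, let $d\ge2$ and $s\le\mu/12$. By symmetry, we may assume $m_k\ge m_l$, so that $j=m_k+1>\mu/\sqrt d$. The convex function $\phi(j)=j+\mu^2/(dj)+s$ satisfies $\phi(\mu/\sqrt d)\le3\mu/2$ and $\phi(2\mu)>2\mu$. It takes the value $2\mu$ at some $j_0$ between these points, and convexity gives
\begin{align*}
 |\phi(j)-2\mu|\ge\tfrac14|j-j_0|,\qquad j\ge\mu/\sqrt d.
\end{align*}
By \eqref{eq:notch}, $\rho_\bfm\le\eps+C(1+|j-j_0|/(\eps\mu))^{-1}$. The sum of $\rho_\bfm^2$ over the slice is thus at most $C\eps\mu$. It is also at most $C\mu d^{-1/2}$, and hence at most $C\eps^{2/3}\mu d^{-1/6}$. With the weight $1/d$, all these slices contribute at most $C\eps^{2/3}\mu$.

Altogether,
\begin{align}\label{eq:rest}
 \|(E-E_\Nc)G\|_\Fro^2\le C\left(\eps^{2/3}\mu+\mu^{1/2}\right)=o(n).
\end{align}

\step{Notches in $\Nc$} For a fixed pair, we parametrize these notches by $j=m_k+1$ and put $\xi=(j-\mu)/n$. By \eqref{eq:notch},
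\begin{align}\label{eq:delta}
 \delta_{\bfm+\bfe_k}=\frac\mu j\,\xi^2+\Oc\left(\frac1{\eps\mu}\right).
\end{align}
Since $j\le5\mu$ and $\xi^2\le C/\eps$, we obtain $\rho_\bfm\le C/(1+\xi^2)$. Summing over $j$ gives $\|E_\Nc G\|_\Fro^2\le Cn$. Together with \eqref{eq:rest}, this proves (a).

\step{Limits of the traces} Let $r\ge2$. By \eqref{eq:rest}, (a), and the Cauchy--Schwarz inequality for the trace,
\begin{align*}
 \tr(EG)^r=\tr(E_\Nc G)^r+o(n)=\sum_{\bfm\in\Nc}\tr\left(E_\bfm G\,(E_\Nc G)^{r-1}\right)+o(n).
\end{align*}
The product that follows $E_\bfm$ begins and ends with a factor $G$. Using \eqref{eq:res} on both, we bound each term by $C_r\rho_\bfm^2\le C_r(1+\xi^2)^{-2}$.

Fix $Y>0$. On the range $|\xi|\le Y$, the convex function $j+\mu^2/j$ varies by $\Oc(\eps\mu)$, so this range meets only $\Oc(\eps\mu)=o(n)$ terraces. After removing $o(n)$ values of $j$, the distance of the remaining ones from the ends of their terraces tends to infinity uniformly. Each remaining $j$ belongs to a notch. By Lemma \ref{lem:local} and \eqref{eq:delta}, the corresponding term differs from $\langle\omega(z-\xi^2,\cdot)^r\rangle$ by $o(1)$, uniformly in $j$. The sum divided by $n$ is therefore a Riemann sum up to $o(1)$. Letting $Y\to\infty$, we obtain (b) with
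\begin{align*}
 \tau_r(z)=\sum_{k<l}\int_\R\big\langle\omega_{kl}(z-\xi^2,\cdot)^r\big\rangle\,d\xi,\qquad U(z)=\sum_{k<l}\int_\R f_{kl}(z-\xi^2)\,d\xi,
\end{align*}
where $\omega_{kl}$ is the function \eqref{eq:omega} of the pair $k<l$. The sum over $r$ and the integral can be exchanged because $|\omega_{kl}|\le\min\{1/2,\,C/(1+\xi^2)\}$ for $\im z>4q$.

\step{Persistence of the singularity} Among the points $z_{kl}$ with imaginary part $2\Gamma(Q)$, let $z_*$ be the one with the smallest real part. By Lemma \ref{lem:f} and the decay of $f'_{kl}$, the function $U'$ continues holomorphically to $\im z>\im z_*$. The half-line $z_*-\xi^2$ meets no slit except at $\xi=0$. All pairs with $z_{kl}=z_*$ have the same coefficient $\nu\ne0$. If $p\ge1$ is their number, then
\begin{align*}
 U'(z_*+it)=p\,\nu\int_{-1}^1(it-\xi^2)^{-1/2}\,d\xi+\Oc(1),\qquad t\downarrow0.
\end{align*}
The argument of the integrand lies in $[-\pi/2,-\pi/4]$. The modulus of the integral is thus at least $2^{-1/2}\int_{-1}^1(t^2+\xi^4)^{-1/4}d\xi$, which tends to infinity. This proves (c).

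\step{Return to $\Hc_K$} We apply Lemma \ref{lem:count} with $\varrho=2\Gamma(Q)-2\gamma$. It yields at least $\kappa n$ eigenvalues $z$ of $S+E$ with $\im z>2\gamma$ and bounded real part. They also satisfy $\im z\le\|E\|\le2q$. By \eqref{eq:scale}, the numbers $Z=2\mu-N/2+\eps\mu z/2$ are eigenvalues of $\Hc_K$ with the required properties.
\end{proof}

\subsection{Perturbations of arbitrary strength}
If $\eps$ is not small, all slopes of the edge contribute to the traces. We can still isolate a single terrace, because its two neighbors act on indices of the other parity.

\begin{theorem}\label{thm:any}
Let $N\ge2$, let $Q$ have an unstable pair, and let $\eps>0$ be arbitrary. There is $\kappa>0$ such that, for all sufficiently large $K$,
\begin{align*}
 \left\|e^{-it_K\Hc_K}\right\|\ge\exp\left(\kappa K^{1/4}\right)\qquad\text{for some}\quad 0<t_K\le2\eps^{-1}K^{-1/4}.
\end{align*}
For all $\psi(0)$ in a residual subset of the Schwartz space, $\sup_K\|y_K(t_K)\|=\infty$. For these initial values, the method does not converge in $L^\infty(0,t_0;L^2(\R^N))$ for any $t_0>0$.
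\end{theorem}
\begin{proof}
\textit{Choice of a terrace:} Fix an unstable pair, and let $\ell_0=\lceil2\mu\rceil+2$. By \eqref{eq:ell}, the integers $j>\mu$ with $\ell(j)=\ell_0-1$, $\ell_0$, and $\ell_0+1$ form three adjacent terraces, each of length between $\kappa\sqrt\mu$ and $C\sqrt\mu$. Let $n$ be the length of the middle one. Let $\Nc$ be the set of notches of this pair in the principal slice for which $m_k+1$ lies in the middle terrace. The matrix $E_\Nc$ acts on a set $\Sigma$ of indices $\bfp$ with $|\bfp|=\ell_0+N-2$.

The notches of the two neighboring terraces act on indices for which $|\bfp|$ has the other parity. All remaining notches act on indices at distance at least $\kappa_1\sqrt\mu$ from $\Sigma$, for some $\kappa_1>0$. For notches of other slices or other pairs, this holds because they satisfy $m_km_l\le\mu^2/2$.

\step{An eigenvector for one terrace} We apply Lemma \ref{lem:count} with $B=E_\Nc$. Assumption (a) holds since $\|E_\Nc\|_\Fro^2\le Cn$. Lemma \ref{lem:local} with $\delta=0$ applies to all but $o(n)$ notches in $\Nc$, and the terms of the others are bounded. This gives (b) with $U=f_{kl}$, and (c) follows from Lemma \ref{lem:f}. For large $K$, there are thus a unit vector $h$ and a number $z$ with
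\begin{align*}
 (S+E_\Nc)h=zh,\qquad \im z\ge\tfrac12\im z_{kl}.
\end{align*}
We have $h=G(z)E_\Nc h$, and $G$ preserves parity. So $h$ is supported on indices of the same parity as $\Sigma$.

\step{Localization} We use the weight argument of Combes and Thomas \cite{CT73}. Let $\Phi$ be the diagonal matrix with entries $\exp(\vartheta\min\{\dist(\bfp,\Sigma),\kappa_1\sqrt\mu\})$. Where this weight varies, we have $|\bfp|\le3\mu$, so the off-diagonal entries of $S$ are bounded there. For a small $\vartheta>0$ independent of $K$,
\begin{align*}
 \|\Phi S\Phi^{-1}-S\|\le C\vartheta\le\tfrac12\im z.
\end{align*}
Hence $\|\Phi G\Phi^{-1}\|\le2/\im z$ and $\|\Phi h\|=\|\Phi G\Phi^{-1}E_\Nc h\|\le C$. The matrices $E_\bfm$ of the neighboring terraces annihilate $h$ by parity. The remaining ones outside $\Nc$ only see components where the weight is maximal. By Lemma \ref{lem:skew}, the residual
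\begin{align*}
 r=(S+E-z)h=(E-E_\Nc)h\qquad\text{satisfies}\qquad\|r\|\le Ce^{-\vartheta\kappa_1\sqrt\mu}.
\end{align*}

\step{Growth of the propagator} Let $\tau=\sqrt\mu$ and $\Theta=\max_{0\le\tau'\le\tau}\|e^{-i\tau'(S+E)}\|$. The identity
\begin{align*}
 e^{-i\tau z}h=e^{-i\tau(S+E)}h+i\int_0^\tau e^{-i(\tau-\tau')z}\,e^{-i\tau'(S+E)}r\,d\tau'
\end{align*}
gives $1\le\Theta\,(e^{-\tau\im z}+\|r\|/\im z)$. Thus $\Theta\ge e^{\kappa\sqrt\mu}$ for large $K$. By \eqref{eq:scale}, the time $\tau$ corresponds to $t=2/(\eps\sqrt\mu)$, which proves the first assertion.

\step{Divergence} The topology of the Schwartz space is generated by the norms $(\sum|\bfm|^{2p}|y_\bfm|^2)^{1/2}$ of the Hermite coefficients. On $\Kc$, we have $|\bfm|\le K+N$. With respect to the $p$th norm, the map $\psi(0)\mapsto y_K(t_K)$ therefore has norm at least $(K+N)^{-p}\exp(\kappa K^{1/4})$. These maps are not equicontinuous, and the Banach--Steinhaus theorem gives the residual set. The last assertion follows from $t_K\to0$.
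\end{proof}

\section{Convergence and divergence for given initial values}\label{sec:data}
\subsection{Gaussian and random initial values}
A \emph{Gaussian} is a nonzero multiple of $\exp(-\frac12x^\tp Mx+\upsilon^\tp x)$, where $M$ is complex symmetric with positive definite real part and $\upsilon\in\C^N$. ``Almost every'' refers to Lebesgue measure in $(M,\upsilon)$. By the Bargmann transform, see \cite{F89}, the Hermite coefficients of a suitably normalized Gaussian have the generating function
\begin{align}\label{eq:gen}
 \sum_\bfm y_\bfm\prod_l\frac{\zeta_l^{m_l-1}}{\sqrt{(m_l-1)!}}=\exp\left(\tfrac12\zeta^\tp P\zeta+\varpi^\tp\zeta\right),
\end{align}
where $P=(I-M)(I+M)^{-1}$ and $\varpi=\sqrt2\,(I+M)^{-1}\upsilon$. This change of parameters is biholomorphic onto the convex set of all $(P,\varpi)$ with $P=P^\tp$ and $\|P\|<1$. The $L^2$-norm of the normalized Gaussian is continuous on this set.

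\begin{theorem}\label{thm:data}
Let $N\ge2$, let $Q$ have an unstable pair, and let $0<\gamma<\Gamma(Q)$. For every sufficiently small $\eps>0$, the following holds.
\begin{itemize}
\item[(i)] For every Gaussian $\psi(0)$, there are $t_1,\kappa,C>0$ such that
\begin{align*}
 \|y_K(t)-\psi(t)\|\le C\exp\left(-\kappa K^{1/N}\right),\qquad0\le t\le t_1.
\end{align*}
\item[(ii)] For almost every Gaussian $\psi(0)$, there is $t_2<\infty$ such that
\begin{align*}
 \limsup_{K\to\infty}\frac{\log\|y_K(t)\|}{\sqrt K}\ge\gamma\eps\,(t-t_2),\qquad t\ge0.
\end{align*}
\item[(iii)] Let the Schwartz function $\psi(0)$ have the Hermite coefficients $\xi_\bfm\exp(-\sqrt{|\bfm|})$, where the $\xi_\bfm$ are independent and uniformly distributed in the unit disc. Then, almost surely,
\begin{align*}
 \liminf_{K\to\infty}\frac{\log\|y_K(t)\|}{\sqrt K}\ge\gamma\eps\,t,\qquad t\ge0.
\end{align*}
\end{itemize}
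\end{theorem}
\begin{proof}
\textit{Short times:} Multiplying $y_\bfm$ by $e^{\vartheta(|\bfm|-N)}$ replaces $(P,\varpi)$ in \eqref{eq:gen} by $(e^{2\vartheta}P,e^\vartheta\varpi)$. Hence $\|e^{\vartheta_0\Dc}y_K(0)\|\le C$ for some $\vartheta_0\in(0,1]$. The bounds on the entries of $Q(X)$ give a constant $C_1$ with
\begin{align*}
 \left|Y^*e^{\vartheta\Dc}Q(X)e^{-\vartheta\Dc}Y\right|\le C_1Y^*\Dc Y,\qquad0\le\vartheta\le1,\quad Y\in\C^\Kc.
\end{align*}
With $\vartheta(t)=\vartheta_0-C_1\eps t$, the norm of $e^{\vartheta(t)\Dc}y_K(t)$ does not increase as long as $\vartheta(t)\ge0$. Thus $\|e^{\vartheta_0\Dc/2}y_K(t)\|\le C$ for $t\le t_1=\vartheta_0/(2C_1\eps)$.

The operators $H$ and $\Hc_K$ act in the same way on $\varphi_\bfp$ unless some $\bfp+\bfe_k+\bfe_l$, with $k=l$ allowed, lies outside $\Kc$. In that case, the inequality of arithmetic and geometric means gives
\begin{align}\label{eq:amgm}
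 |\bfp|>N(K+1)^{1/N}-2.
\end{align}
So $y_K$ satisfies \eqref{eq:schr} on $[0,t_1]$ up to a defect of norm $\Oc(\exp(-\kappa K^{1/N}))$. The initial error obeys the same bound. Since $e^{-itH}$ is unitary, (i) follows.

\step{A left eigenvector} For large $K$, let $Z$ be an eigenvalue from Theorem \ref{thm:weak}, and let $h_K$ be a unit vector with $\Hc_K^\tp h_K=Zh_K$. Then
\begin{align}\label{eq:left}
 \|y_K(t)\|\ge|h_K^\tp y_K(t)|\ge e^{\gamma\eps\sqrt Kt}\,|h_K^\tp y_K(0)|,\qquad t\ge0.
\end{align}
We have $\|\Dc h_K\|\le|Z|+C\eps\|\Dc h_K\|$, so $\|\Dc h_K\|\le6\mu$ for small $\eps$. The part of $h_K$ with $|\bfm|>24\mu$ therefore has norm at most $1/2$. Hence there is an index $\bfm=\bfm(K)$ with
\begin{align}\label{eq:comp}
 |\bfm|\le24\mu,\qquad|(h_K)_\bfm|\ge\kappa\mu^{-N/2}.
\end{align}

\step{Random initial values} Conditioning on all variables except $\xi_{\bfm(K)}$ shows that the event
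\begin{align*}
 |h_K^\tp y_K(0)|\le K^{-1}|(h_K)_\bfm|\exp\left(-\sqrt{|\bfm|}\right)
\end{align*}
has probability at most $K^{-2}$. By the Borel--Cantelli lemma and \eqref{eq:comp}, almost surely $|h_K^\tp y_K(0)|\ge\exp(-CK^{1/4})$ for all large $K$. Now \eqref{eq:left} gives (iii).

\step{Gaussian initial values} For the Gaussians \eqref{eq:gen}, the number $h_K^\tp y_K(0)$ is a polynomial $\Psi_K(P,\varpi)$, bounded in modulus by $\|\psi(0)\|$. The functions $K^{-1/2}\log|\Psi_K|$ are thus subharmonic and uniformly bounded above on compact sets.

Let $P$ be diagonal, and write $m_l-1=2j_l+i_l$ with $i_l\in\{0,1\}$ for the index in \eqref{eq:comp}. The monomial $\prod_lP_{ll}^{j_l}\varpi_l^{i_l}$ occurs in $y_\bfm$ and in no other Hermite coefficient. Its coefficient in $y_\bfm$ is
\begin{align*}
 \prod_l\frac{\sqrt{(2j_l+i_l)!}}{2^{j_l}j_l!}\ge2^{-|\bfm|/2}.
\end{align*}
By Cauchy's estimate, the maximum of $|\Psi_K|$ on the torus $|P_{ll}|=1/2$, $|\varpi_l|=1$ is at least $2^{-|\bfm|}|(h_K)_\bfm|\ge\exp(-C\sqrt K)$. By (S), a subsequence of $K^{-1/2}\log|\Psi_K|$ converges in $L^1_{\mathrm{loc}}$. A further subsequence converges almost everywhere to a finite limit. Together with \eqref{eq:left}, this proves (ii).
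\end{proof}

\noindent\textit{Remarks:} The proof of (i) uses neither an unstable pair nor the smallness of $\eps$. Parts (i) and (ii) together show that convergence observed on one time interval need not persist on a longer one.

The instability is removed by the familiar device of symmetrization. Running the fast algorithm with the coordinates in reverse order applies $Q(X)^\tp$, so the average of both orders costs twice as much and has a unitary propagator. The symmetrized matrix still agrees with $H$ except on indices satisfying \eqref{eq:amgm}. The flow of a quadratic Hamiltonian is continuous on the Schwartz space, see \cite{F89}, Chapter 4. For Schwartz initial values, the defect, and hence the error on bounded time intervals, is therefore smaller than any power of $1/K$.

\subsection{Two oscillators joined by a spring}
For $N=2$ and $Q=(x_1-x_2)^2$, we have $q=1$, $\sigma=-1/2$, and $\eta=1$. The cubic of Lemma \ref{lem:branch} factors as $(\zeta+1)(\zeta^2+\zeta+2)$, which gives
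\begin{align*}
 \zeta_1=\frac{-1+i\sqrt7}2,\qquad w_1=\frac{-13+7i\sqrt7}8,\qquad\Gamma(Q)=\frac{7\sqrt7}{32}=0.5787\ldots
\end{align*}
Theorem \ref{thm:weak} now yields \eqref{eq:spring}.

For $Q=x_1^2+x_2^2+2cx_1x_2$, we have $q=\eta=|c|$ and $\Gamma(Q)=\frac14\im w_\eta$. As $\eta\to0$, we find $\zeta_\eta\to i$ and $w_\eta\to-4$, and \eqref{eq:dlog} gives $\im w_\eta\sim4\eta$. Thus $\Gamma(Q)/q\to1$ as $c\to0$. The constant $q$ in the upper bound of Theorem \ref{thm:weak} can therefore not be lowered by any factor independent of $Q$.

\section*{Conclusion}
Inserting truncated coordinate matrices into a potential imposes a boundary condition at the edge of the index set. On a hyperbolic cross, this condition is unstable for every quadratic potential with an unstable pair, and the semi-discretization diverges for generic Schwartz initial values. For weak perturbations of the harmonic oscillator, the growth rate is of exact order $\eps\sqrt K$, and almost every Gaussian wavepacket is eventually affected. For quadratic potentials, averaging over two orderings of the coordinates restores convergence at linear cost. We have not decided whether the rate $\sqrt K$ persists for strong perturbations, nor whether the method is stable for coupled quadratic forms without an unstable pair.

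\begin{thebibliography}{99}
\bibitem{B15} {\scshape B. Brumm}, \emph{A fast matrix-free algorithm for spectral approximations to the Schr\"odinger equation}, arXiv:1403.3511, version of March 2015.
\bibitem{B16} {\scshape B. Brumm}, \emph{A Fast Matrix-Free Algorithm for Spectral Approximations to High-Dimensional Partial Differential Equations}, Dissertation, Universit\"at T\"ubingen, 2016.
\bibitem{BK16} {\scshape B. Brumm and E. Kieri}, \emph{A matrix-free Legendre spectral method for initial-boundary value problems}, Electron. Trans. Numer. Anal., 45 (2016), pp.~283--304.
\bibitem{CT73} {\scshape J.M. Combes and L. Thomas}, \emph{Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators}, Comm. Math. Phys., 34 (1973), pp.~251--270.
\bibitem{DST05} {\scshape I. Degani, J. Schiff, and D.J. Tannor}, \emph{Commuting extensions and cubature formulae}, Numer. Math., 101 (2005), pp.~479--500.
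\bibitem{FGL09} {\scshape E. Faou, V. Gradinaru, and Ch. Lubich}, \emph{Computing semiclassical quantum dynamics with Hagedorn wavepackets}, SIAM J. Sci. Comput., 31 (2009), pp.~3027--3041.
\bibitem{F89} {\scshape G.B. Folland}, \emph{Harmonic Analysis in Phase Space}, Princeton University Press, Princeton, 1989.
\bibitem{GHT94} {\scshape J. Goodman, T. Hou, and E. Tadmor}, \emph{On the stability of the unsmoothed Fourier method for hyperbolic equations}, Numer. Math., 67 (1994), pp.~93--129.
\bibitem{GKS72} {\scshape B. Gustafsson, H.-O. Kreiss, and A. Sundstr\"om}, \emph{Stability theory of difference approximations for mixed initial boundary value problems. II}, Math. Comp., 26 (1972), pp.~649--686.
\bibitem{H90} {\scshape L. H\"ormander}, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, Berlin, 1990 (2nd ed.).
\bibitem{LHT16} {\scshape H.R. Larsson, B. Hartke, and D.J. Tannor}, \emph{Efficient molecular quantum dynamics in coordinate and phase space using pruned bases}, J. Chem. Phys., 145 (2016), 204108.
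\bibitem{L08} {\scshape Ch. Lubich}, \emph{From Quantum to Classical Molecular Dynamics: Reduced Models and Numerical Analysis}, Europ. Math. Soc., Zurich, 2008.
\bibitem{SS00} {\scshape B. Sandstede and A. Scheel}, \emph{Absolute and convective instabilities of waves on unbounded and large bounded domains}, Physica D, 145 (2000), pp.~233--277.
\bibitem{SS60} {\scshape P. Schmidt and F. Spitzer}, \emph{The Toeplitz matrices of an arbitrary Laurent polynomial}, Math. Scand., 8 (1960), pp.~15--38.
\bibitem{So04} {\scshape A.D. Sokal}, \emph{Chromatic roots are dense in the whole complex plane}, Combin. Probab. Comput., 13 (2004), pp.~221--261.
\end{thebibliography}
\end{document}
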